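# Convergence of Polynomial Swap Regret Dynamics in General-Sum Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which regret guarantees force learners in self-play to reach Nash equilibrium. Paes Leme, Piliouras and Schneider showed that swap regret does so, in all but a vanishing fraction of rounds, in almost all symmetric two-player zero-sum games. We treat general-sum games with any number of players. External and swap regret are levels 0 and 1 of a hierarchy whose level $k$ allows all polynomial deviations of degree $k$. For $n$ players and $N\ge5$ actions, we prove that level $(n-1)(N-2)+1$ forces convergence to the Nash equilibria in almost all symmetric games. This level is optimal for even $n$, and within one of optimal for odd $n$. For two players it is exactly $N-1$.

In a complementary result, we find two settings where level 1 suffices whenever the symmetric equilibrium is unique: two-player games with three actions (but not four), and quadratic games on ellipsoids of any dimension. No monotonicity or genericity is needed. For pairwise interactions, the conclusion extends approximately to large populations whose members run different algorithms.

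## 1 Introduction

Regret guarantees usually describe only the time average of play. No-regret learners approach the coarse correlated equilibria, and no-swap-regret learners approach the correlated equilibria [3]. Their strategies on individual days may cycle, and can be chaotic even when swap regret is bounded [12].

Paes Leme, Piliouras and Schneider [11] found an exception. In a generic symmetric zero-sum game, two identically initialized copies of *any* no-swap-regret algorithm play near the Nash equilibrium in almost every round. Their proof uses the uniqueness of the correlated equilibrium, which general-sum games need not have. They also ask what happens with more than two players. This leads to the following question.

*How strong must a regret guarantee be to force Nash convergence in almost all symmetric games?*

We measure strength by degree. External regret compares the learner with constant maps of its mixed strategy, and swap regret compares it with linear maps. Allowing polynomial maps of degree $k$ gives *$k$-swap regret*, which can be kept at $O(\sqrt T)$ against any adversary.

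**Informal theorem:** In almost all symmetric games with $n$ players and $N\ge5$ actions, every no-$k$-swap-regret algorithm with $k=(n-1)(N-2)+1$ spends all but a vanishing fraction of self-play near the Nash equilibria. The statement fails on an open set of games if $k$ is lowered by one ($n$ even) or by two ($n$ odd).

The proof first uses the replicator vector field as a deviation. This confines play to the finitely many rest points of that field. A determinant then supplies a low-degree deviation that singles out any one non-Nash rest point. For the lower bound, we build games with the largest possible number of rest points on a facet of the simplex. The Euler–Jacobi formula shows that a non-Nash rest point can hide among the others.

These hard games have many equilibria, so we also ask what happens when the equilibrium is unique. On the triangle and on ellipsoids, ordinary swap regret is then enough. This includes Shapley's game [14], which has many correlated equilibria, and games whose equilibrium repels gradient ascent in every direction. On ellipsoids, degree three suffices without uniqueness.

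Several earlier results obtain Nash behavior from infinitely rich families of tests. Kakade and Foster [9] and Foster and Hart [6] use weakly or smoothly calibrated forecasts. Zhang et al. [19] note that expected variational inequalities reduce to ordinary ones when every deviation is allowed. Stein's higher-order exchangeable equilibria [15] approach mixtures of Nash equilibria as the order tends to infinity. Our contribution is to locate the finite level at which the collapse occurs. At level one, Stein, Ozdaglar and Parrilo [16] proved that exchangeable equilibria of two-action games are mixtures of Nash equilibria, and showed that this fails in larger games.

Low-degree deviations were studied in [20], and vector fields as deviations in [1]. Our arguments have counterparts in polynomial optimization: finite convergence on finite varieties [10], Cayley–Bacharach relations as obstructions [2], and the rank-one decomposition in Rantzer's proof of the Kalman–Yakubovich–Popov lemma [13].

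## 2 Model and Preliminaries

### 2.1 Games and learning

A learner has a compact convex strategy set $X$, usually the simplex $\Delta_N$. In round $t$ it chooses $x_t\in X$ as a deterministic function of the past. It then sees a reward vector $g_t$ and earns $\langle x_t,g_t\rangle$. Let $\Phi_k$ be the set of maps $X\to X$ whose coordinates are polynomials of degree at most $k$, and define

$$\mathsf{Reg}_k(T)=\max_{\phi\in\Phi_k}\sum_{t=1}^T\langle \phi(x_t)-x_t,\,g_t\rangle .$$

An algorithm is *no-$k$-swap-regret* if $\mathsf{Reg}_k(T)\le o(T)$ on every bounded reward sequence. On the simplex, $\mathsf{Reg}_0$ is external regret and $\mathsf{Reg}_1$ is swap regret. On other sets, $\mathsf{Reg}_1$ is linear swap regret.

The set $\Phi_k$ is compact, convex and finite-dimensional. Running online gradient ascent on it and playing a fixed point of the current map gives $\mathsf{Reg}_k(T)=O(\sqrt T)$ [7, 17]. For $k=1$ there are efficient algorithms [3, 5]. We make no efficiency claim for larger $k$, and the hardness of Nash equilibria [4] suggests that none is possible in the setting of our main theorem.

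#### 2.1.1 Symmetric games and self-play

Consider a symmetric game with $n\ge2$ players and $N\ge2$ actions, and put $d=n-1$. Let $u_i(x)$ be the payoff of action $i$ when all opponents independently play $x$. Each $u_i$ is a *form* (a homogeneous polynomial) of degree $d$. Its coefficients are the payoffs of the game, up to multinomial factors, so they are arbitrary. "Almost all" refers to Lebesgue measure on these coefficients.

In *self-play*, all players run the same algorithm from the same initialization. They therefore share a strategy $x_t$ and each receives $g_t=u(x_t)$.

We also consider *quadratic games on an ellipsoid* $X$. These are symmetric games whose payoffs are quadratic in the strategy profile and concave in the player's own strategy. Here $u(x)$ is a player's own payoff gradient when everyone plays $x$. It is an affine function of $x$.

### 2.2 Equilibria in games

The nonempty set of symmetric Nash equilibria is

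$$\mathsf{NE}=\{x\in X:\langle y-x,u(x)\rangle\le0\text{ for all }y\in X\}.$$

A probability measure $\mu$ on $X$ is a *$k$-equilibrium* if

$$\mathbb E_{x\sim\mu}\langle\phi(x)-x,u(x)\rangle\le0\qquad\text{for all }\phi\in\Phi_k. \tag{1}$$

This is an expected variational inequality in the sense of [19]. For two players on the simplex and $k=1$, it says that $\mathbb E[xx^\top]$ is a correlated equilibrium. Correlated equilibria of this form are the exchangeable equilibria of [16].

### 2.3 Convergence to equilibria

Following [11], self-play has *frequent-iterate convergence* to $\mathsf{NE}$ if, for each $\varepsilon>0$, the fraction of rounds with $\operatorname{dist}(x_t,\mathsf{NE})>\varepsilon$ tends to zero. Equivalently, the average distance to $\mathsf{NE}$ tends to zero. We say that *degree $k$ forces convergence* in a game if this holds for every no-$k$-swap-regret algorithm.

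**Lemma 1.** *Degree $k$ forces convergence if and only if every $k$-equilibrium is supported on $\mathsf{NE}$.*

*Proof.* Every weak limit point of the empirical distributions of $x_1,\dots,x_T$ satisfies (1). This proves sufficiency.

Conversely, let $\mu$ be a $k$-equilibrium with $\mathbb E\operatorname{dist}(x,\mathsf{NE})>0$. Condition (1) involves finitely many moments, so by Carathéodory's theorem we may take $\mu$ finitely supported. Fix a sequence $z_1,z_2,\dots$ in which each $z$ occurs $\mu(z)t+O(1)$ times among the first $t$ terms. Play $z_t$ as long as all past rewards were $u(z_s)$. After the first mismatch, start an algorithm from Section 2.1. This learner has regret $O(\sqrt T)$, and its self-play does not converge. □

It is convenient to describe deviations by vector fields. On $\Delta_N$, call a polynomial field $V$ *inward* if $\sum_jV_j=0$ and each $V_j$ is nonnegative on the facet $x_j=0$. On the unit ball, call it inward if $\langle V(x),x\rangle\le0$ on the sphere. Its *gain* at $x$ is $\langle V(x),u(x)\rangle$.

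**Lemma 2.** *Let $V$ be inward, of degree at most $k$, where $k\ge1$. On the simplex,*

$$\sum_{t\le T}\langle V(x_t),g_t\rangle\le C\|V\|_\infty\mathsf{Reg}_k(T)$$

*with $C=C(N,k)$. On the ball, $V$ has nonpositive expected gain under every $k$-equilibrium.*

*Proof.* A point of the simplex is within distance $2x_j$ of the facet $x_j=0$. Equivalence of norms on polynomials therefore gives $V_j(x)\ge-C\|V\|_\infty x_j$. Hence $x+V(x)/(C\|V\|_\infty)$ belongs to $\Phi_k$.

On the ball, $V(x)-\varepsilon x$ points strictly inward. So $x+\delta(V(x)-\varepsilon x)$ belongs to $\Phi_k$ for small $\delta>0$. Apply (1) and let $\varepsilon\to0$. □

## 3 Convergence of Polynomial Swap Regret in Symmetric Games

In this section $X=\Delta_N$. Write $r_j(x)=u_j(x)-\langle x,u(x)\rangle$. A *rest point* is a $y\in\Delta_N$ at which all actions in the support have the same payoff. The Nash equilibria are the rest points with $r_j\le0$ for all $j$.

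Fix a rest point $y$ with support $S$, and an action $i\in S$. The forms

$$f_l(x)=x_l\,(u_l(x)-u_i(x)),\qquad l\ne i, \tag{2}$$

vanish at every rest point whose support contains $i$. Consider their Jacobian at $y$ in the variables $(x_l)_{l\ne i}$. For $l\notin S$, row $l$ has only the diagonal entry $r_l(y)$. So the Jacobian is nonsingular exactly when

$$r_l(y)\ne0\ \text{ for } l\notin S,\qquad\text{and}\qquad \det\Big(\frac{\partial(u_l-u_i)}{\partial x_{l'}}(y)\Big)_{l,l'\in S\setminus\{i\}}\ne0. \tag{3}$$

Call the game *regular* if (3) holds for all such $y$ and $i$. The rest points of a regular game form a closed set of isolated points, so there are finitely many.

**Lemma 3.** *Almost all symmetric games are regular.*

*Proof.* Fix $S$ and $i$. By homogeneity, we may set $x_i=1$ and $x_l=0$ for $l\notin S$. The coefficient $c_l$ of $x_i^d$ in $u_l$ is then an additive constant. Fix all coefficients except $(c_l)_{l\ne i}$.

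By Sard's theorem, for almost all $(c_l)_{l\in S\setminus\{i\}}$, every solution of the system $u_l=u_i$, $l\in S\setminus\{i\}$, is nonsingular. There are then countably many solutions. For $l\notin S$, almost every $c_l$ gives $u_l\ne u_i$ at all of them. Fubini's theorem completes the proof. □

The main tool is a polynomial that separates one rest point from the others on a facet. There may be exponentially many of them, but the degree is only linear in $N$.

**Lemma 4.** *Let $y$ be a rest point of a regular game with $y_i>0$ and $y_j=0$. There is a form $p$ of degree $d(N-2)+1$, divisible by $x_i$, such that $p(y)>0$ and $p(z)=0$ at every other rest point with $z_j=0$.*

*Proof.* Set $x_i=1$ and $x_j=0$, and let $\xi$ denote the remaining $N-2$ variables. Let $\xi^*$ correspond to $y/y_i$, and put $f=(f_l)_{l\ne i,j}$. Then

$$f(\xi)=B(\xi)(\xi-\xi^*),\qquad B(\xi)=\int_0^1Df\big(\xi^*+s(\xi-\xi^*)\big)\,ds .$$

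The entries of $B$ are polynomials of degree at most $d$. By (3), $\det B(\xi^*)\ne0$. At any other zero of $f$, the matrix $B(\xi)$ annihilates $\xi-\xi^*$, so its determinant vanishes.

Homogenize $\det B$ to degree $d(N-2)$ using $x_i$, and multiply by $\pm x_i$ so that the result is positive at $y$. This last factor handles the rest points with $z_i=0$. □

**Theorem 5.** *Let $k\ge\max\{(n-1)(N-2)+1,\ 2n\}$. For every regular symmetric game there is a constant $C$, depending only on the game and $k$, such that every self-play trajectory satisfies*

$$\frac1T\sum_{t=1}^T\operatorname{dist}(x_t,\mathsf{NE})\le C\sqrt{\frac{\mathsf{Reg}_k(T)}{T}} .$$

*In particular, degree $k$ forces convergence in almost all symmetric games.*

For $N\ge5$ the maximum equals its first term. With $O(\sqrt T)$ regret, the average distance is $O(T^{-1/4})$, with an exponent independent of $n$ and $N$.

*Proof.* Put $\varepsilon=\mathsf{Reg}_k(T)/T$, which we may assume is at most 1. Let $\mathbb E$ and $\Pr$ refer to $x=x_t$ for a uniform $t\le T$. Let $\pi(x)$ be a rest point nearest to $x$, and put $\delta(x)=\|x-\pi(x)\|$. Constants may change from line to line.

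*Step 1: play concentrates near rest points.* The replicator field, with coordinates $x_a\sum_bx_b(u_a-u_b)$, is inward and has degree at most $d+2$. Its gain is

$$\rho(x)=\sum_{a<b}x_ax_b\,(u_a(x)-u_b(x))^2 .$$

Lemma 2 gives $\mathbb E\rho\le C\varepsilon$.

The function $\rho$ vanishes only at rest points. Near a rest point $y$ with $y_i>0$, nonsingularity of (2) gives

$$\rho(x)\ge x_i\sum_{l\ne i}f_l(x)^2\ge c\,\|x-y\|^2.$$

By compactness, $\rho\ge c\,\delta^2$ on all of $\Delta_N$. Hence $\mathbb E\delta\le C\sqrt\varepsilon$.

*Step 2: non-Nash rest points are rarely visited.* Let $y$ be a rest point with $r_j(y)>0$, so that $y_j=0$. Choose $i$ with $y_i>0$ and take $p$ from Lemma 4. The field $p(x)(e_j-e_i)$ has gain

$$\gamma(x)=p(x)\,(u_j(x)-u_i(x)).$$

We have $\gamma(y)>0$. At every other rest point $z$ we have $\gamma(z)=0$: if $z_i=0$ or $z_j=0$ then $p(z)=0$, and otherwise $u_i(z)=u_j(z)$.

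This field need not be inward, because $p$ may be negative on the facet $x_j=0$. However, $p\ge-C\delta$ on that facet. Indeed, if $\pi(x)$ lies on the facet, then $p(\pi(x))\ge0$ and $p$ is Lipschitz. Otherwise $\delta(x)$ is bounded below by a positive constant. Since $\delta\le C\sqrt\rho$, there is a constant $C_0$ such that, for every $\eta\in(0,1]$,

$$p+\eta+C_0\,\rho/\eta\ge0\qquad\text{on the facet }x_j=0. \tag{4}$$

Define

$$V(x)=p(x)(e_j-e_i)+\eta\,(e_j-x)+\frac{C_0}{\eta}\sum_{a<b}x_ax_b(u_a-u_b)^2\,(e_j-e_a).$$

For $l\ne j$, the coordinate $V_l$ is divisible by $x_l$. On the facet $x_j=0$, the coordinate $V_j$ equals the left side of (4). So $V$ is inward. Its degree is at most $k$ and its norm is $O(1/\eta)$.

The gain of $V$ differs from $\gamma$ by $O(\eta+\rho/\eta)$. Lemma 2 and Step 1 therefore give $\mathbb E\gamma\le C(\eta+\varepsilon/\eta)$. Optimizing over $\eta$ yields $\mathbb E\gamma\le C\sqrt\varepsilon$. As $\gamma$ is Lipschitz,

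$$\gamma(y)\Pr[\pi(x)=y]=\mathbb E\,\gamma(\pi(x))\le\mathbb E\gamma+C\,\mathbb E\delta\le C\sqrt\varepsilon .$$

Finally, $\operatorname{dist}(x,\mathsf{NE})\le\delta(x)+\sqrt2\cdot\mathbf 1[\pi(x)\notin\mathsf{NE}]$. Take expectations and sum over the finitely many non-Nash rest points. □

### 3.1 Lower degrees do not suffice

When no analogue of Lemma 4 holds, visits to Nash equilibria can conceal visits to a non-Nash point.

**Lemma 6.** *Let $Z$ be a finite set of rest points with $r_l\le0$ on $Z$ for all $l<N$. Suppose that $r_N(y)>0$ for one $y\in Z$, and that $r_N<0$ on $Z\setminus\{y\}$. Suppose also that there are real numbers $c_z$ with*

$$p(y)=\sum_{z\in Z\setminus\{y\}}c_z\,p(z) \tag{5}$$

*for all polynomials $p$ of degree at most $k$. Then degree $k$ does not force convergence.*

*Proof.* Let $\mu$ give $y$ weight proportional to $1/r_N(y)$, and each other $z$ weight proportional to $|c_z|/|r_N(z)|$. For $\phi\in\Phi_k$ and $z\in Z$,

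$$\langle\phi(z)-z,u(z)\rangle=\sum_l\phi_l(z)r_l(z)\le\phi_N(z)r_N(z).$$

So the left side of (1) is at most a positive multiple of $\phi_N(y)-\sum_{z\ne y}|c_z|\phi_N(z)$. This is nonpositive by (5), because $\phi_N\ge0$. Apply Lemma 1. □

We obtain (5) from the following classical result [8, Chapter 5].

**Euler–Jacobi formula.** *Suppose $s$ polynomials of degree at most $e$ on $\mathbb C^s$ have $e^s$ distinct common zeros $\zeta$, each with nonzero Jacobian determinant $J(\zeta)$. Then $\sum_\zeta p(\zeta)/J(\zeta)=0$ for every polynomial $p$ of degree less than $s(e-1)$.*

**Theorem 7.** *Let $N\ge3$. There is a nonempty open set of symmetric $n$-player games in which degree $k$ does not force convergence, for every $k\le(n-1)(N-2)$ if $n$ is even, and for every $k<(n-1)(N-2)$ if $n$ is odd.*

*Proof.* Let $H(s,t)=-\prod_{a=1}^d(as-t)$ and $s_l=x_1+\dots+x_l$, with $s_0=0$. For a large $\Lambda$, define

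$$u_l(x)=\Lambda^lH(s_{l-1},x_l),\qquad 1\le l\le N-1 .$$

*The rest points.* Fix a nonempty $S\subseteq[N-1]$ with least element $i$, and normalize $x_i=1$. The equations for a rest point with support $S$ are

$$H(s_{l-1},x_l)=\Lambda^{i-l}H(0,1),\qquad l\in S\setminus\{i\}.$$

With zero right-hand sides, this triangular system has the $d^{|S|-1}$ solutions $x_l=a_ls_{l-1}$, where $a_l\in[d]$. They are positive and nonsingular, so they persist for large $\Lambda$.

At these points, $u_i=(-1)^{d+1}\Lambda^i$. An unused action $l$ with $i<l<N$ earns at most $-\Lambda^l<u_i$. An action $l<i$ earns 0, which is less than $u_i$ when $d$ is odd.

Rescale these points to lie in $\Delta_N$. Let $Z$ consist of all of them if $d$ is odd, and of those with $i=1$ if $d$ is even. At every point of $Z$, each unused action $l<N$ has $r_l<0$. Now put

$$u_N=u_1+x_1^d-\Gamma\sum_{l=2}^{N-1}x_l^d .$$

For large $\Gamma$, $r_N$ is positive at $y=e_1$ and negative on $Z\setminus\{y\}$.

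Every point of $Z$ satisfies (3). By the implicit function theorem, these points persist in all nearby games, with the same supports and strict inequalities. It remains to prove (5) in each such game, for the largest $k$ in the statement. On $\Delta_N$, every polynomial of degree at most $k$ agrees with a form $p$ of degree exactly $k$.

*Odd $n$.* Here $d$ is even and $k=d(N-2)-1$. Set $x_1=1$ and $x_N=0$. The $N-2$ polynomials $x_l(u_l-u_1)$, $1<l<N$, have degree at most $d+1$. The points $z/z_1$, $z\in Z$, are nonsingular common zeros, and their number is

$$\sum_{1\in S\subseteq[N-1]}d^{|S|-1}=(d+1)^{N-2}.$$

The Euler–Jacobi formula gives $\sum_{z\in Z}p(z)/(z_1^kJ(z/z_1))=0$, which yields (5).

*Even $n$.* Here $d$ is odd and $k=d(N-2)$. Set $x_N=0$ and consider the $N-1$ polynomials $x_l(u_l-1)$, $l<N$. The common payoff on the support of each $z\in Z$ is positive. So there is a $t_z>0$ for which this payoff equals 1 at $t_zz$. The origin and the points $\omega t_zz$ with $\omega^d=1$ are common zeros. Their number is

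$$1+d\sum_{\emptyset\ne S\subseteq[N-1]}d^{|S|-1}=(d+1)^{N-1}.$$

We check that they are nonsingular. At the origin the Jacobian is $-I$. At $t_zz$, a row $l$ outside the support $S$ has only the diagonal entry $u_l-1<0$. It therefore suffices that $D=(\partial u_l/\partial x_{l'}(z))_{l,l'\in S}$ be nonsingular. By Euler's identity, $Dz$ is a nonzero constant vector. If $D(v+\alpha z)=0$ with $v_i=0$, then $Dv$ is constant. Hence $v=0$ by (3), and then $\alpha=0$.

The entries of the Jacobian contain only monomials of degree 0 and $d$. Thus $J(\omega x)=J(x)$, which gives nonsingularity at the remaining zeros. Also $p(\omega x)=p(x)$, because $d$ divides $k$, and $p(0)=0$. Since $k<d(N-1)$, the Euler–Jacobi formula gives $\sum_{z\in Z}t_z^kp(z)/J(t_zz)=0$, which again yields (5). □

### 3.2 Non-generic games

No finite degree works in every game. Take $n=2$, $N=3$ and $u(x)=(0,0,x_1-x_2)$. Let $Z$ consist of $y=e_1$ and any $k+1$ points with $x_3=0$ and $x_1<x_2$. Lagrange interpolation gives (5), so Lemma 6 applies.

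## 4 Ordinary Swap Regret Finds Unique Equilibria on Triangles and Ellipsoids

We now return to degree one, where learning is efficient. The results of this section need no genericity. Uniqueness refers only to symmetric Nash equilibria, so the game may have many asymmetric or correlated ones.

**Theorem 8.** *In every symmetric two-player game with three actions and a unique symmetric Nash equilibrium, degree one forces convergence. For every $N\ge4$, the corresponding statement with $N$ actions is false.*

The proof is in Appendix A. For Rock-Paper-Scissors games with arbitrary wins and losses, the conclusion also follows from [11], since their correlated equilibrium is unique [18]. That argument does not cover Shapley's game $u_i=x_{i-1}$, where the uniform distribution on off-diagonal profiles is a correlated equilibrium.

On ellipsoids there is no restriction on the dimension.

**Theorem 9.** *Consider any quadratic game on an ellipsoid.*

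*(a) If the symmetric Nash equilibrium is unique, degree one forces convergence.*

*(b) In all cases, degree three forces convergence.*

For example, let $u(x)=x+\theta Rx$ on the unit disc, where $R$ is a quarter turn and $\theta\ne0$. The only equilibrium is the origin, and gradient ascent is repelled from it in every direction. Every no-linear-swap-regret learner nevertheless converges to it.

*Proof.* An affine change of variables preserves $\Phi_k$. So assume that $X$ is the unit ball and $u(x)=Ax+b$. Then $x\in X$ is an equilibrium exactly when

$$u(x)=\lambda x\quad\text{for some }\lambda\ge0\text{ with }\lambda(1-\|x\|^2)=0. \tag{6}$$

We verify the condition of Lemma 1.

**(a)** Let $x^*$ be the equilibrium and $\lambda^*$ its multiplier. For $v=(s,y)$, with $s$ a scalar, put $q(v)=s^2-\|y\|^2$. Define

$$K_\lambda=\{(s,y):sb+Ay=\lambda y\}.$$

This subspace is nonzero, since it has more variables than equations. We claim that

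$$(\lambda-\lambda^*)\,q(v)>0\qquad\text{whenever }\lambda\ge0,\ \lambda\ne\lambda^*,\ v\in K_\lambda\setminus\{0\}. \tag{7}$$

If $q(v)=0$, then $y/s$ is a unit vector satisfying (6) with multiplier $\lambda$. This contradicts uniqueness. So $q$ has a single sign on $K_\lambda\setminus\{0\}$. That sign is locally constant in $\lambda$, because unit vectors of $K_{\lambda'}$ accumulate only in $K_\lambda$ as $\lambda'\to\lambda$.

For large $\lambda$ the sign is positive, since $\|y\|\le|s|\,\|b\|/(\lambda-\|A\|)$. If $\lambda^*>0$, the sign at $\lambda=0$ is negative, since otherwise $u$ has an interior zero, which is a second equilibrium. This proves (7).

Now take a 1-equilibrium. Write $\hat x=(1,x)$ and $M=\mathbb E[\hat x\hat x^\top]$. The field $L\hat x$ is inward exactly when $\langle L,p\hat p^\top\rangle\le0$ for all unit vectors $p$. By Lemma 2 and cone duality, $\mathbb E[u(x)\hat x^\top]$ lies in the closed convex cone generated by the matrices $p\hat p^\top$. These generators form a compact subset of a hyperplane missing the origin, since $\operatorname{tr}pp^\top=1$. So taking the closure is unnecessary, and there is a matrix $P=\sum_a\nu_a\hat p_a\hat p_a^\top$, with $\nu_a\ge0$ and $\|p_a\|=1$, such that

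$$[\,b\ \ A\,]\,M=[\,0\ \ I\,]\,P. \tag{8}$$

Diagonalize the two positive semidefinite matrices simultaneously by congruence:

$$M=\sum_l\alpha_lv_lv_l^\top,\qquad P=\sum_l\beta_lv_lv_l^\top .$$

Here the $v_l=(s_l,y_l)$ are linearly independent, $\alpha_l,\beta_l\ge0$ and $\alpha_l+\beta_l=1$. Equation (8) becomes $\alpha_l(s_lb+Ay_l)=\beta_ly_l$ for every $l$. Pairing $P-\lambda^*M$ with the matrix of $q$, and using $q(\hat p_a)=0$, gives

$$\sum_l(\beta_l-\lambda^*\alpha_l)\,q(v_l)=-\lambda^*\,\mathbb E[1-\|x\|^2]\le0. \tag{9}$$

If $\alpha_l=0$, then $y_l=0$ and term $l$ is positive. If $\alpha_l>0$, then $v_l\in K_{\beta_l/\alpha_l}$, and by (7) term $l$ is positive unless $\beta_l=\lambda^*\alpha_l$. So every $v_l$ lies in $K_{\lambda^*}$, and both sides of (9) vanish.

Almost surely $\hat x$ lies in the range of $M$, so $u(x)=\lambda^*x$. Also $\lambda^*(1-\|x\|^2)=0$ almost surely. By (6), $x=x^*$.

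**(b)** Take a 3-equilibrium and put $\lambda(x)=\langle x,u(x)\rangle$. The cubic field $u(x)-\lambda(x)x$ is inward, and its gain $\|u(x)\|^2-\lambda(x)^2$ is nonnegative. So the gain vanishes almost surely. Thus either $u(x)=0$, or $x$ lies in

$$Z=\{x:\|x\|=1,\ u(x)=\lambda(x)x\}.$$

Let $\mathcal Q$ be the space of restrictions to $Z$ of polynomials of degree at most two. It is closed under multiplication by $\lambda$, because on $Z$

$$\lambda\cdot1=\langle x,u\rangle,\qquad\lambda x_i=u_i,\qquad\lambda x_ix_j=u_ix_j .$$

So $\mathcal Q$ contains every polynomial in $\lambda$. It is finite-dimensional, so by the Weierstrass theorem it contains $\min(\lambda,0)$. Let $h$ be a quadratic representing this function.

Write $h^2=c+\langle W(x),x\rangle$ with $W$ of degree at most three. The field $V=-W-cx$ satisfies $\langle V,x\rangle=-h^2$ on the sphere, so it is inward. Its gain is $|\min(\lambda,0)|^3$ on $Z$, and zero where $u=0$. Hence $\lambda(x)\ge0$ almost surely, and (6) holds. □

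### 4.1 Populations of different learners

At degree one, the requirement of identical learners can be replaced by a large population. Let $u$ be affine, and consider the two-player game in which $x$ earns $\langle x,u(y)\rangle$ against $y$. In each round, each of $m$ agents plays all the others and observes the average reward vector. Let $\bar x_t$ be the mean of their strategies.

**Corollary 10.** *Suppose the only 1-equilibrium is the point mass at $x^*$. For every $\varepsilon>0$ there is an $m_0$ with the following property. If $m\ge m_0$ agents run arbitrary no-1-swap-regret algorithms from arbitrary initializations, then*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|\bar x_t-x^*\|\le\varepsilon .$$

The hypothesis holds under Theorem 8 with three actions and under Theorem 9(a). By [11], it also holds in almost all symmetric zero-sum games.

*Proof.* Each agent's reward vector is $u(\bar x_t)+O(1/m)$, and affine maps commute with averaging. Average the agents' regret bounds for a fixed $\phi\in\Phi_1$. It follows that every limit point of the empirical distributions of $\bar x_t$ satisfies (1) up to an error $O(1/m)$, uniformly over the algorithms.

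If the claim failed for arbitrarily large $m$, a weak limit of such measures would be a 1-equilibrium with $\mathbb E\|x-x^*\|\ge\varepsilon$. □

## 5 Conclusion

A finite level of the swap regret hierarchy forces day-to-day Nash play in almost all symmetric games. For $N\ge5$ and even $n$, the least such level is $(n-1)(N-2)+1$. For odd $n$ it is this number or one less, and we have not determined which. When the equilibrium is unique, level one suffices for two-player games on triangles and for quadratic games on ellipsoids.

It would be interesting to classify the strategy sets with this last property. Another direction is to bound the constant in Theorem 5 for random games.

## References

[1] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.

[2] G. Blekherman. Nonnegative polynomials and sums of squares. *Journal of the AMS*, 25, 2012.

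[3] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

[4] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56, 2009.

[5] C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, and J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. In *STOC*, 2025.

[6] D. P. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior*, 109, 2018.

[7] G. J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. In *ICML*, 2008.

[8] P. Griffiths and J. Harris. *Principles of Algebraic Geometry*. Wiley, 1978.

[9] S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 74, 2008.

[10] M. Laurent. Semidefinite representations for finite varieties. *Mathematical Programming*, 109, 2007.

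[11] R. Paes Leme, G. Piliouras, and J. Schneider. Convergence of no-swap-regret dynamics in self-play. In *NeurIPS*, 2024.

[12] G. Piliouras, I. Gemp, S. Liu, and L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.

[13] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters*, 28, 1996.

[14] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press, 1964.

[15] N. D. Stein. *Exchangeable Equilibria*. PhD thesis, MIT, 2011.

[16] N. D. Stein, A. Ozdaglar, and P. A. Parrilo. Exchangeable equilibria, Part I: Symmetric bimatrix games. arXiv:1307.3586, 2013.

[17] G. Stoltz and G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59, 2007.

[18] Y. Viossat. *Correlated Equilibria, Evolutionary Games and Population Dynamics*. PhD thesis, École Polytechnique, 2005.

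[19] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.

[20] B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670, 2024.

## A Omitted proofs of Section 4

### A.1 Proof of Theorem 8: three actions

Write $u_i=\sum_ja_{ij}x_j$. Subtracting a constant from each column, assume $a_{ii}=0$. Let $x^*$ be the unique equilibrium and let $x$ be drawn from a 1-equilibrium. By Lemma 1, it suffices to show that $x=x^*$ almost surely.

Put $\sigma_i=\mathbb E[x_ix]$, a nonnegative vector. The swap from $i$ to $j$ gives

$$u_i(\sigma_i)-u_j(\sigma_i)=\mathbb E[x_i(u_i-u_j)]\ge0. \tag{10}$$

If coordinate $i$ of $\sigma_i$ is zero, then $x_i=0$ almost surely.

When $x^*$ has full support we may *rescale*, replacing $x_j$ by $x_j/x_j^*$ and $a_{ij}$ by $a_{ij}x_j^*$. This preserves (10) and all comparisons within a column. Afterwards all payoffs agree at $(1,1,1)$, and the goal is $x_1=x_2=x_3$.

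**Case 1: some pair has $a_{ij},a_{ji}>0$.** Label the pair $1,2$ so that $\gamma=a_{13}-a_{23}\ge0$. Define the linear forms

$$f=a_{12}x_2-a_{21}x_1,\qquad h=u_1-u_2=f+\gamma x_3,\qquad \ell=u_3-u_1 .$$

By (10),

$$\mathbb E[fh]=a_{12}h(\sigma_2)-a_{21}h(\sigma_1)\le0. \tag{11}$$

Let $z,w\in\Delta_3$ be proportional to $(a_{12},a_{21},0)$ and $(\gamma,0,a_{21})$. The cone $K=\{v\ge0:f(v)\le0\le h(v)\}$ is generated by $z$, $w$ and $e_3$.

Consider the polygonal path from $z$ through $w$ to $e_3$. Along it $u_1\ge u_2$, with equality wherever $x_2>0$. So every zero of $\ell$ on the path is an equilibrium. So is $z$ if $\ell(z)\le0$, and so is $e_3$ if $\ell(e_3)\ge0$. By uniqueness, $x^*$ lies on the path, with $\ell>0$ before it and $\ell<0$ after it. There are four possibilities.

*(i) $x^*=z$.* If $\gamma=0$, then (11) gives $f=h=0$ almost surely. If $\gamma>0$, it gives

$$\gamma f(\sigma_3)=\mathbb E[fh-f^2]\le0\le\mathbb E[h^2-fh]=\gamma h(\sigma_3).$$

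Either way $\sigma_3\in K$. We have $\ell(\sigma_3)\ge0$, while $\ell(z)\le0$ and $\ell(w),\ell(e_3)<0$. So $\sigma_3$ is a multiple of $z$, and $x_3=0$ almost surely. Then (11) gives $f=0$, so $x=z$.

*(ii) $x^*=e_3$.* We have $f(\sigma_2)\le h(\sigma_2)\le0$. Since $0\le\mathbb Ef^2=a_{12}f(\sigma_2)-a_{21}f(\sigma_1)$, also $f(\sigma_1)\le0$. Together with $h(\sigma_1)\ge0$, this puts $\sigma_1$ in $K$. As $\ell(\sigma_1)\le0$, it is a multiple of $e_3$, so $x_1=0$ almost surely. Then $a_{12}\mathbb Ex_2^2=f(\sigma_2)\le0$, so $x=e_3$.

*(iii) $x^*$ lies on the segment from $w$ to $e_3$, and $x^*\ne e_3$.* Its support is $\{1,3\}$, and $\ell(x^*)=0>\ell(e_3)$. Hence $a_{13}=-\ell(e_3)>0$ and $a_{31}=\ell(e_1)>0$. This is possibility (i) for the pair $1,3$.

*(iv) $x^*$ lies strictly between $z$ and $w$.* It has full support, so rescale. Put $s=x_1-x_3$ and $t=x_2-x_3$. Then $h=a_{12}(t-\theta s)$, where $\theta=a_{21}/a_{12}\ge1$ because $\gamma=a_{21}-a_{12}$.

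Write $\ell=\kappa_1s+\kappa_2t$. The inequalities $\ell(e_3)<0<\ell(z)$ say that $\kappa_1+\kappa_2r>0$ at $r=1$ and at $r=\theta$. It is therefore positive on $[1,\theta]$. By (10),

$$\mathbb E[(t-s)(t-\theta s)]\le0,\qquad\mathbb E[s\ell]\le0. \tag{12}$$

Suppose $\mathbb Es^2>0$, and put $r=\mathbb E[st]/\mathbb Es^2$. Since $\mathbb Et^2\ge r^2\mathbb Es^2$, the first inequality gives $(r-1)(r-\theta)\le0$. Then $\mathbb E[s\ell]=(\kappa_1+\kappa_2r)\mathbb Es^2>0$, a contradiction. So $s=0$ almost surely, and (12) gives $t=0$.

**Case 2: there is no such pair, and $x^*$ is not pure.** Every column has a positive entry. After relabeling, $a_{i+1,i}>0\ge a_{i,i+1}$, with indices modulo 3. No edge contains an equilibrium, so $x^*$ has full support and we rescale.

For a permutation $\tau$, let $Q_\tau(x)=\sum_ix_i(u_{\tau(i)}-u_i)$. This quadratic form is invariant under translation by $(1,1,1)$. The three forms $(x_i-x_{i+1})(x_i-x_{i-1})$ are a basis for such forms. Evaluating at the vertices gives

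$$Q_\tau(x)=\sum_ia_{\tau(i),i}\,(x_i-x_{i+1})(x_i-x_{i-1}).$$

Let $\pi_i=\mathbb E[(x_i-x_{i+1})(x_i-x_{i-1})]$. By (10), $\sum_ia_{\tau(i),i}\pi_i\le0$ for every $\tau$. Also $\pi_i+\pi_{i+1}=\mathbb E(x_i-x_{i+1})^2\ge0$.

Suppose the $\pi_i$ are not all zero. Taking $\tau(i)=i+1$ shows that some $\pi_{i+1}$ is negative, and then $\pi_i>0$. The transposition of $i$ and $i+1$ gives $a_{i+1,i}\pi_i+a_{i,i+1}\pi_{i+1}>0$, a contradiction. So all $\pi_i$ vanish, and $x_1=x_2=x_3$ almost surely.

**Case 3: there is no such pair, and $x^*$ is pure.** Label the actions so that $x^*=e_3$ and $a_{12}\le0$. Then $a_{13},a_{23}\le0$. Since $e_2$ is not an equilibrium, $a_{32}>0$. At a vector $(1,s,t)$,

$$u_1-u_3=-a_{31}-(a_{32}-a_{12})s+a_{13}t,\qquad u_1-u_2=-a_{21}+a_{12}s+(a_{13}-a_{23})t .$$

Suppose $x_1$ is not almost surely zero. Then $\sigma_1$ is proportional to some $(1,s_0,t_0)\ge0$ at which both expressions are nonnegative. The first gives $a_{31}\le0$. Since $e_1$ is not an equilibrium, $a_{21}>0$. The second then gives $a_{13}>a_{23}$.

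For $s\ge0$, put $t(s)=(a_{21}-a_{12}s)/(a_{13}-a_{23})>0$. Along $(1,s,t(s))$ we have $u_1=u_2$. Since $t(0)\le t_0$, the difference $u_1-u_3$ is nonnegative at $s=0$. It tends to $-\infty$ as $s$ grows. So all three payoffs agree at some point of this ray, and normalizing that point gives a second equilibrium.

Hence $x_1=0$ almost surely. Finally,

$$0\le\mathbb E[x_2(u_2-u_3)]=\mathbb E[a_{23}x_2x_3-a_{32}x_2^2]$$

gives $x_2=0$ almost surely. □

### A.2 Proof of Theorem 8: four or more actions

Index four actions modulo 4 and let $u_i(x)=x_{i-1}-2x_{i-2}$. If $x$ lacks full support, then $x_{i-1}=0<x_i$ for some $i$. In that case $u_i\le0<u_{i+1}$, so $x$ is not an equilibrium. The payoff matrix is circulant, with nonzero eigenvalues $\omega-2\omega^2$ for $\omega^4=1$. So the uniform strategy is the only equilibrium.

Let $\mu$ be uniform on the four points $(e_i+e_{i+1})/2$. Then $\sigma_0$ is proportional to $(2,1,0,1)$, against which the four payoffs are $(1,0,-3,-2)$. By cyclic symmetry, (10) holds for all $i,j$. Thus $\mu$ is a 1-equilibrium that gives no weight to the Nash equilibrium, and Lemma 1 applies. For $N>4$, add strictly dominated actions. □
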